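\documentclass[oneside,10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks[1]

\begin{document}

\title[Central limit theorems for inventory costs]{Central Limit Theorems for Costs in Bulinskaya's Inventory Problem: General Demands, Sharp Rates, and a Logarithmic Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Arlotto and Steele gave a central limit theorem for the $n$-period cost of the mean-optimal policy in Bulinskaya's model with delayed deliveries. They assumed a softly unimodal demand density with bounded support. We find the exact condition. For non-constant demands with finite mean, and outside one explicit degenerate case, the cost is asymptotically normal if and only if the demand is in the domain of attraction of the normal law. With two moments we identify the limiting variance, and with three moments the error is $O(n^{-1/2})$.

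We then prove a central limit theorem for the largest probability with which any policy can keep the cost below a target. Here we assume eleven moments, a bounded density, regularity at the critical fractile, and an initial stock no larger than the base-stock level. Up to $O(n^{-1/2})$, the best probability is given by the same normal law shifted by $\kappa\log n$, where $\kappa$ is explicit. If, in addition, delays are possible and the demand is supported on an interval, then $\kappa>0$ and no policy is stochastically optimal for large $n$. This answers a question of Arlotto and Steele.
\end{abstract}

\maketitle

\section{What the Mean Leaves Out}\label{se:intro}

A manager who follows a policy $\pi$ for $n$ periods pays a random cost $\C_n(\pi)$, and dynamic programming supplies a policy $\pi_n^*$ that minimizes $\E[\C_n(\pi)]$. A manager with a budget to meet needs more than this. She needs the distribution of $\C_n(\pi_n^*)$, and she needs to know whether another policy would give her a better chance of staying within the budget.

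\citet{AS2018} took up the first question for the inventory model of \citet{Bul1964}. Their theorem states that $\C_n(\pi_n^*)$ is asymptotically normal when the demand has a density with bounded support that satisfies a shape condition, which they call soft unimodality. They left unbounded demands as an open problem. They also asked whether $\C_n(\pi_n^*)$ might be stochastically smaller than the cost of every competing policy.

Here we replace their hypotheses with a condition that is necessary and sufficient, and we give the rate of convergence. Under further assumptions we extend the normal approximation to the optimum over all policies. That extension contains a logarithmic term, and this term decides the question about stochastic order.

\subsection{The Model with Delivery Delays}

The demands $D_1,D_2,\ldots$ are independent copies of a non-constant random variable $D\ge0$ with finite mean. The indicators $Y_1,Y_2,\ldots$ are independent copies of a Bernoulli variable $Y$ with mean $q\in[0,1]$, and they are independent of the demands. The order of period $i$ arrives at once if $Y_i=1$, and it arrives one period later if $Y_i=0$.

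The inventory at the start of period $i$ is $X_i$, where negative values stand for a backlog and $X_1=x$ is fixed. A \emph{policy} chooses an order-up-to level $U_i\ge X_i$ as a function of $\{(D_j,Y_j):j<i\}$, possibly with independent randomization. Then $X_{i+1}=U_i-D_i$. Given positive constants $c$, $c_h$ and $c_p$, we put $L(z)=c_hz^++c_pz^-$, and the realized cost is
\begin{equation}\label{eq:cost}
\C_n(\pi)=\sum_{i=1}^n\big\{c(U_i-X_i)+Y_iL(U_i-D_i)+(1-Y_i)L(X_i-D_i)\big\}.
\end{equation}
The usual assumption $c<c_p$ will not be needed. The ordering costs telescope:
\begin{equation}\label{eq:telescope}
\sum_{i=1}^n c(U_i-X_i)=c(U_n-x+D_1+\cdots+D_{n-1}).
\end{equation}

\subsection{The Mean-Optimal Policy and Its Constants}

With $\ell(y)=\E[L(y-D)]$ and $v_0\equiv0$, the Bellman equation for the expected cost is
\begin{equation}\label{eq:bellman}
v_k(z)=\min_{y\ge z}\big\{c(y-z)+q\ell(y)+(1-q)\ell(z)+\E[v_{k-1}(y-D)]\big\}.
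\end{equation}
The \emph{mean-optimal policy} $\pi_n^*$ uses the minimizer in \eqref{eq:bellman}, and it takes the smallest one if there is a tie.

To describe its long-run behavior, we add one more independent demand $D_0$ and set
\[
Z_i=D_i+(1-Y_i)D_{i-1}.
\]
Let $Z$ have the law of $Z_1$, and let $H$ be its distribution function. The critical ratio and the \emph{base-stock level} are
\[
\theta=\frac{c_p}{c_h+c_p}\qquad\text{and}\qquad s=\min\{y:H(y)\ge\theta\}.
\]
A manager who always orders up to $s$ pays, apart from end effects, the stationary costs $\xi_i=cD_i+L(s-Z_i)$. We write
\[
\mu=\E[\xi_1]\qquad\text{and, if }\E[D^2]<\infty,\qquad \sigma^2=\Var[\xi_1]+2\Cov(\xi_1,\xi_2).
\]
We will see that $\sigma^2$ vanishes exactly in the \emph{degenerate case}
\begin{equation}\label{eq:degenerate}
q\in\{0,1\},\qquad c=(2-q)c_h,\qquad H(s)=1.
\end{equation}
This case requires a bounded demand with an atom at its maximum, so it cannot occur when $D$ has a density.

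\subsection{A CLT for General Demands}

As usual, $\Phi$ and $\phi$ are the standard normal distribution function and density.

\begin{theorem}[CLT for the Mean-Optimal Cost]\label{th:clt}
Suppose that $D$ is non-constant with finite mean and that \eqref{eq:degenerate} does not hold.
\begin{enumerate}
\item[(a)] There are constants $a_n>0$ and $b_n$ with $(\C_n(\pi_n^*)-b_n)/a_n\Longrightarrow N(0,1)$ if and only if $t\mapsto\E[D^2\1(D\le t)]$ is slowly varying at infinity.
\item[(b)] If $\E[D^2]<\infty$, then $\sigma^2>0$, $\Var[\C_n(\pi_n^*)]\sim\sigma^2n$, and
\[
\Delta_n=\sup_{z\in\R}\bigg|\P\bigg(\frac{\C_n(\pi_n^*)-\E[\C_n(\pi_n^*)]}{\sqrt{\Var[\C_n(\pi_n^*)]}}\le z\bigg)-\Phi(z)\bigg|\longrightarrow0 .
\]
\item[(c)] If $\E[D^p]<\infty$ for some $p\in(2,3]$, then $\Delta_n=O(n^{1-p/2})$.
\end{enumerate}
\end{theorem}

Part (b) contains the theorem of \citet{AS2018}. The rate $n^{-1/2}$ for $p=3$ cannot be improved in general. Indeed, if the demands, the initial stock and the cost rates are integers, then so is $\C_n(\pi_n^*)$.

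\subsection{A CLT for the Best of All Policies}

Now we fix a target $t$ and maximize $\P(\C_n(\pi)\le t)$ over all policies. The answer depends on the behavior of $H$ at $s$, and we treat two cases.
\begin{enumerate}
\item[(A)] The demand has a bounded density $\psi$, and the density $h=q\psi+(1-q)\,\psi*\psi$ of $Z$ is positive and Lipschitz in a neighborhood of $s$.
\item[(B)] One has $H(s-)<\theta<H(s)$, and \eqref{eq:degenerate} does not hold.
\end{enumerate}
Case (A) includes exponential and lognormal demands, as well as uniform demands on $[0,1]$ when $s\ne1$. Case (B) is the typical one for integer demands.

In case (A), the marginal cost of raising the level in period $1$ is
\[
\chi=Y_1L'(s-D_1)+(1-Y_2)L'(s-D_1-D_2),
\]
and it has mean zero. We define
\begin{equation}\label{eq:kappa}
\beta(d)=\E[\chi(\xi_1+\xi_2+\xi_3)\mid D_0=d],\quad \gamma=(c_h+c_p)h(s),\quad \kappa=\frac{\E[\beta(D)^2]}{2\gamma\sigma^2}.
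\end{equation}
In case (B) we set $\kappa=0$.

\begin{theorem}[CLT for the Best Attainable Probability]\label{th:envelope}
Suppose that $D$ is non-constant, $\E[D^{11}]<\infty$, $x\le s$, and {\rm(A)} or {\rm(B)} holds. Then, uniformly in $t\in\R$,
\begin{align}
\P(\C_n(\pi_n^*)\le t)&=\Phi\Big(\frac{t-n\mu}{\sigma\sqrt n}\Big)+O(n^{-1/2}),\label{eq:meanopt}\\
\sup_\pi\,\P(\C_n(\pi)\le t)&=\Phi\Big(\frac{t-n\mu+\kappa\log n}{\sigma\sqrt n}\Big)+O(n^{-1/2}).\label{eq:envelope}
\end{align}
\end{theorem}

The policy that attains \eqref{eq:envelope} depends on $t$, and we construct it explicitly. Subtracting and inverting the two formulas gives the next result.

\begin{corollary}\label{co:order}
Under the hypotheses of Theorem \ref{th:envelope},
\[
\sup_{\pi,\,t}\big\{\P(\C_n(\pi)\le t)-\P(\C_n(\pi_n^*)\le t)\big\}=\frac{\phi(0)\kappa}{\sigma}\,\frac{\log n}{\sqrt n}+O(n^{-1/2}).
\]
For fixed $\tau\in(0,1)$, the infimum over all policies of the $\tau$-quantile of $\C_n(\pi)$ is
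\[
n\mu+\sigma\Phi^{-1}(\tau)\sqrt n-\kappa\log n+O(1).
\]
The $\tau$-quantile of $\C_n(\pi_n^*)$ has the same expansion without the logarithmic term.
\end{corollary}

Proposition \ref{pr:positive} shows that $\kappa>0$ in case (A) whenever $q<1$ and the support of $D$ is an interval. When $\kappa>0$ and $n$ is large, $\C_n(\pi_n^*)$ is therefore not stochastically smallest among the costs of all policies. No other policy can have this property either, since its cost would have the same mean as $\C_n(\pi_n^*)$ and hence the same law.

\subsection{Earlier Work and Plan}

The closest results are those of \citet{AS2018} and, for immediate delivery, \citet{AS2016}. Both rest on Dobrushin's contraction coefficient. Further limit theorems and rates for non-homogeneous chains under mixing hypotheses are due to \citet{Pel2012}, \citet{DH2023} and \citet{HW2025}. Our proof of Theorem \ref{th:clt} uses no mixing estimate for the inventory chain. It compares the cost with a $1$-dependent sum along each path, and the remaining probability theory is classical.

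Theorem \ref{th:envelope} belongs to the study of asymptotic optimality in distribution. There one shows, for other models, that no control improves on the limiting normal law of the average-optimal control; see \citet{MR1987} for finite controlled Markov processes and \citet{BP1997} for linear systems. Those statements concern the scale $\sqrt n$, on which the shift in \eqref{eq:envelope} is invisible. We know of no earlier determination of this shift for an inventory model. The idea of adding variance when behind and removing it when ahead is old, and \citet{WSA2020} use it for coding with feedback. They switch between actions that have the same mean, while here each change of variance has a price.

Section \ref{se:background} collects the results that we quote, and Section \ref{se:connect} proves Theorem \ref{th:clt}. Sections \ref{se:one}--\ref{se:three} prove Theorem \ref{th:envelope}, and Section \ref{se:further} discusses the sign of $\kappa$. Throughout, $C$ denotes a positive constant that may change from line to line. It depends only on $x$, the model parameters and the law of $D$. Derivatives of convex functions are right derivatives.

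\section{Background on Normal Approximation}\label{se:background}

We use four known results.

\smallskip\noindent
(F1) If $\{\eta_i\}$ is stationary and $1$-dependent with mean zero and finite variance, then $n^{-1/2}\sum_{i\le n}\eta_i$ converges in law to a centered normal with variance $\Var[\eta_1]+2\Cov(\eta_1,\eta_2)$ \citep{Dia1955}.

\smallskip\noindent
(F2) If $\eta_1,\ldots,\eta_n$ are $1$-dependent with mean zero, their sum has variance one, and $2<p\le3$, then
\[
\sup_z\Big|\P\Big(\sum_i\eta_i\le z\Big)-\Phi(z)\Big|\le75\cdot11^{p-1}\sum_i\E|\eta_i|^p .
\]
This is due to \citet{She1979}, and the constant is from \citet[Theorem 2.6]{CS2004}.

\smallskip\noindent
(F3) If $\eta_1,\eta_2,\ldots$ are independent and identically distributed, then for $r>0$
\[
\sup_t\P\Big(\Big|\sum_{i\le n}\eta_i-t\Big|\le r\Big)\le\frac{Cr}{\sqrt{n\,\E[\min\{(\eta_1-\eta_2)^2,r^2\}]}},
\]
with an absolute constant \citep{Ess1968}.

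\smallskip\noindent
(F4) Sums of independent copies of a non-constant $\eta$ can be centered and scaled to converge to $N(0,1)$ if and only if $\E[\eta^2\1(|\eta|\le t)]$ is slowly varying \citep[Section XVII.5]{Fel1971}.

\section{Connecting the Optimal Cost to a $1$-Dependent Sum}\label{se:connect}

We begin with the structure of $\pi_n^*$. The base-stock form is due to \citet{Bul1964}, and the reduction to a one-period cost function is a standard device \citep{Vei1965}. We include the argument because we allow arbitrary demands. Set
\[
G(y)=\E[L(y-Z)]=q\ell(y)+(1-q)\E[\ell(y-D)].
\]
Then $G'(y)=(c_h+c_p)(H(y)-\theta)$, which is negative exactly when $y<s$.

\begin{lemma}\label{lm:levels}
There are levels $-\infty\le s_1\le s_2\le\cdots\le s$ with limit $s$ such that $\pi_n^*$ takes $U_i=\max\{X_i,s_{n-i+1}\}$. Under {\rm(A)} or {\rm(B)}, the convergence $s_k\to s$ is geometrically fast.
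\end{lemma}

\begin{proof}
By \eqref{eq:bellman} we have $v_k(z)=-cz+(1-q)\ell(z)+\min_{y\ge z}f_k(y)$, where $f_1(y)=cy+q\ell(y)$ and
\[
f_k(y)=c\,\E[D]+G(y)+\E\Big[\min_{w\ge y-D}f_{k-1}(w)\Big],\qquad k\ge2 .
\]
By induction each $f_k$ is convex and Lipschitz, and
\begin{equation}\label{eq:derivative}
f_k'(y)=G'(y)+\E[f_{k-1}'(y-D)^+].
\end{equation}
The smallest minimizer over $y\ge z$ is $\max\{z,s_k\}$, where $s_k=\inf\{y:f_k'(y)\ge0\}$. Since $\P(D\le s)\ge H(s)\ge\theta$, we have $f_1'(s)\ge0$, and \eqref{eq:derivative} gives $f_k'(s)\ge0$ for $k\ge2$. Thus $s_k\le s$.

For $y<s$, \eqref{eq:derivative} gives $f_k'(y)\le G'(y)+f_{k-1}'(y)^+$ with $G'(y)<0$. Hence $f_k'(y)$ becomes negative after finitely many steps, and once negative it stays negative. This proves that $s_k\uparrow s$.

Fix $k_0$ with $s_{k_0}>-\infty$. For $y<s$ and $k>k_0$, we iterate the bound $f_k'(y)^+\le\E[f_{k-1}'(y-D)^+]$ to get
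\[
f_k'(y)\le G'(y)+C\,\P(D_1+\cdots+D_{k-k_0}\le s-s_{k_0}).
\]
The probability decays geometrically in $k$. If $s_k<s$, we take $y=s_k$ and find that $-G'(s_k)$ is geometrically small. Under (A) or (B) we have $-G'(y)\ge(s-y)/C$ on $[s_{k_0},s)$, and the last claim follows.
\end{proof}

We keep this $k_0$ and take $n>k_0$. Define non-increasing levels by $s_{n,0}=\max\{x,s\}$ and $s_{n,i}=s_{\max\{n-i+1,\,k_0\}}$ for $1\le i\le n$. Their total decrease is $b=s_{n,0}-s_{k_0}$, which does not depend on $n$. With $\alpha_i=c+(2-Y_{i+1})c_p$, put
\begin{align}
\zeta_i(y)&=\alpha_iD_i-c_py+(c_h+c_p)(y-Z_i)^+\label{eq:zeta}\\
&=cD_i+L(y-Z_i)+c_p\{(1-Y_{i+1})D_i-(1-Y_i)D_{i-1}\}.\notag
\end{align}
The \emph{pairs} $(D_i,Y_{i+1})$, $i\ge0$, are independent and identically distributed. The term $\alpha_iD_i$ depends only on pair $i$. The rest of the first line of \eqref{eq:zeta} is bounded for bounded $y$, and it depends only on pairs $i-1$ and $i$. Our approximation to the cost is the $1$-dependent sum
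\[
T_n=\sum_{i=1}^n\zeta_i(s_{n,i}).
\]
The error is controlled by the passage times $\nu_j=\min\{l\ge1:D_j+\cdots+D_{j+l-1}>b\}$. These have a common law with an exponential tail.

\begin{lemma}\label{lm:remainder}
There are constants $a_{n,j}\ge0$ with $\sum_ja_{n,j}\le C$ such that the remainder $R_n=\C_n(\pi_n^*)-T_n$ satisfies
\[
|R_n|\le\sum_{j=0}^na_{n,j}(\nu_j+D_j).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:cost}, \eqref{eq:telescope}, the second line of \eqref{eq:zeta}, and the Lipschitz property of $L$,
\[
|R_n|\le C\Big(1+D_0+D_n+\sum_{i=1}^n|U_i-s_{n,i}|\Big).
\]
We have $U_i\ge s_{n,i}$ for $i\le n-k_0+1$. For each of the remaining $k_0-1$ indices we have $s_{n,i}-U_i\le D_{n-k_0+1}+\cdots+D_{n-1}$.

In the other direction, $U_1\le s_{n,0}$ and $U_i\le\max\{U_{i-1}-D_{i-1},s_{n,i}\}$. By induction,
\[
U_i\le\max_{0\le j\le i}\{s_{n,j}-(D_{j+1}+\cdots+D_{i-1})\},
\]
where empty sums are zero. A term of this maximum can exceed $s_{n,i}$ only if its sum of demands is below $b$. Therefore
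\[
(U_i-s_{n,i})^+\le\sum_{j=1}^i(s_{n,j-1}-s_{n,j})\,\1(D_j+\cdots+D_{i-1}\le b).
\]
Summing over $i$ gives at most $\sum_j(s_{n,j-1}-s_{n,j})\nu_j$, and these coefficients add up to $b$.
\end{proof}

Next we determine when the variance degenerates. The proof uses the martingale decomposition of \citet{Gor1969}.

\begin{lemma}\label{lm:variance}
Suppose that $\E[D^2]<\infty$, and set
\[
\xi_i^\circ=\xi_i-\mu+(1-q)\{\ell(s-D_i)-\ell(s-D_{i-1})\}.
\]
Then $\sigma^2=\E[(\xi_1^\circ)^2]$, and $\sigma^2=0$ if and only if \eqref{eq:degenerate} holds.
\end{lemma}

\begin{proof}
The $\xi_i^\circ$ are stationary martingale differences. Their partial sums differ from those of $\xi_i-\mu$ by a quantity that is bounded in $L^2$, and this gives the formula for $\sigma^2$.

Suppose that $\sigma^2=0$. By continuity, $\xi_1^\circ$ vanishes for all values of $D_0$ and $D_1$ in the support $\mathcal S$ of $D$ and for each possible value of $Y_1$. There are three cases.

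If $0<q<1$, comparing the two values of $Y_1$ gives $L(s-d)=L(s-d-d')$ for all $d,d'\in\mathcal S$. For $d\ne d'$, the function $L$ then takes the same value at the three points $s-2d$, $s-d-d'$ and $s-2d'$. This is impossible.

If $q=1$, then $cd+L(s-d)$ is constant on $\mathcal S$, and $s\in\mathcal S$. This function increases strictly on $[s,\infty)$ and has slope $c-c_h$ to the left of $s$. Hence $H(s)=1$ and $c=c_h$.

If $q=0$, then on $\mathcal S\times\mathcal S$ the function $L(s-d-d')$ is a function of $d$ plus a function of $d'$. Thus $L(s-2d)+L(s-2d')=2L(s-d-d')$, which rules out $2d<s<2d'$. So either $Z\ge s$ almost surely or $Z\le s$ almost surely. Then $\xi_1$ is affine in $(D_0,D_1)$, and $\sigma^2$ equals $(c+2c_p)^2\Var[D]$ or $(c-2c_h)^2\Var[D]$, respectively. Hence $H(s)=1$ and $c=2c_h$.

Conversely, \eqref{eq:degenerate} gives $\sigma^2=(c-(2-q)c_h)^2\Var[D]=0$.
\end{proof}

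\begin{proof}[Proof of Theorem \ref{th:clt}]
(b) For an interval $I$ of indices in $\{1,\ldots,n\}$, let $T_I$ be the corresponding part of $T_n$. The differences $\zeta_i(s_{n,i})-\zeta_i(s)$ are $1$-dependent and bounded by $C(s-s_{n,i})$. Their sum over $I$ therefore has variance at most $C\sum_{i=1}^n(s-s_{n,i})^2=o(n)$. Also, $\sum_{i\in I}(\zeta_i(s)-\xi_i)$ telescopes, so it is bounded in $L^2$. Thus, uniformly in $I$,
\begin{equation}\label{eq:blockvar}
\Var[T_I]=\sigma^2|I|+o(n).
\end{equation}
Lemma \ref{lm:remainder} shows that $R_n$ is bounded in $L^2$. Consequently $\C_n(\pi_n^*)-\sum_{i\le n}\xi_i$ has variance $o(n)$, and (b) follows from (F1) and Lemma \ref{lm:variance}.

\smallskip
(c) Put $\epsilon_n=n^{1-p/2}\ge n^{-1/2}$, and let $I$ consist of the first or the last $\lfloor n/4\rfloor$ indices. By (F2) and \eqref{eq:blockvar}, both $T_n$ and $T_I$, once standardized, have distribution functions within $C\epsilon_n$ of $\Phi$. In particular, $T_I$ falls in any interval of bounded length with probability $O(\epsilon_n)$.

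We transfer the bound for $T_n$ to the cost by a concentration argument in the spirit of \citet{CS2007}. Let $\G_I$ be generated by the pairs with index outside $I$. By the first line of \eqref{eq:zeta}, $T_I$ is within a constant of a variable independent of $\G_I$. Likewise, $T_n-T_I$ is within a constant of a $\G_I$-measurable variable. Hence $\P(|T_n-t|\le1\mid\G_I)\le C\epsilon_n$ for every $t$. Summing over unit intervals gives
\[
\E\Big[\frac1{1+(T_n-t)^2}\,\Big|\,\G_I\Big]\le C\epsilon_n .
\]
For each $j$, the variable $(\nu_j+D_j)\1(\nu_j\le n/4)$ is $\G_I$-measurable for one of our two choices of $I$: take the first block if $j>n/4$ and the last block otherwise. By H\"older's inequality, $\E[(\nu_j+D_j)^2\1(\nu_j>n/4)]$ is exponentially small. Therefore
\[
\E\Big[\frac{(\nu_j+D_j)^2}{1+(T_n-t)^2}\Big]\le C\epsilon_n .
\]
Lemma \ref{lm:remainder} and the Cauchy--Schwarz inequality give $R_n^2\le C\sum_ja_{n,j}(\nu_j+D_j)^2$, so
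\begin{align*}
|\P(\C_n(\pi_n^*)\le t)-\P(T_n\le t)|&\le\P(|T_n-t|\le|R_n|)\\
&\le\E\Big[\frac{1+R_n^2}{1+(T_n-t)^2}\Big]\le C\epsilon_n .
\end{align*}
The means of $\C_n(\pi_n^*)$ and $T_n$ differ by $O(1)$, and so do their standard deviations. Changing from one standardization to the other thus adds an error of $O(n^{-1/2})$.

\smallskip
(a) By (b) we may assume that $\E[D^2]=\infty$. Let $S_n=\sum_{i\le n}\alpha_iD_i$, a sum of independent and identically distributed terms with infinite variance. By \eqref{eq:zeta}, $T_n-S_n$ is a sum of uniformly bounded $1$-dependent terms, and $R_n$ is bounded in $L^1$. So there are constants $m_n$ for which $(\C_n(\pi_n^*)-S_n-m_n)/\sqrt n$ is tight.

By (F3), $\sup_t\P(|S_n-t|\le M\sqrt n)\to0$ for each fixed $M$. Thus, if either $\C_n(\pi_n^*)$ or $S_n$ converges in law after centering and division by $a_n$, then $a_n/\sqrt n\to\infty$. It follows that the two sequences have the same possible limit laws.

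Finally, let $\mathcal V(t)=\E[D^2\1(D\le t)]$. The truncated second moment of $\alpha_1D_1$ is $\E[\alpha_1^2\,\mathcal V(t/\alpha_1)]$, which lies between $\E[\alpha_1^2]\,\mathcal V(t/(c+2c_p))$ and $\E[\alpha_1^2]\,\mathcal V(t/(c+c_p))$. It is therefore slowly varying exactly when $\mathcal V$ is, and (F4) completes the proof.
\end{proof}

We can also prove \eqref{eq:meanopt} now. Under the hypotheses of Theorem \ref{th:envelope}, Lemma \ref{lm:levels} gives $\sum_{i=1}^n(s-s_{n,i})\le C$. Hence $\C_n(\pi_n^*)-\sum_{i\le n}\xi_i$ is bounded in $L^2$. The cost then has mean $n\mu+O(1)$ and standard deviation $\sigma\sqrt n+O(1)$, and \eqref{eq:meanopt} follows from part (c) with $p=3$.

\section{Step One: A Reduced Control Problem}\label{se:one}

In this section and the next two, we assume the hypotheses of Theorem \ref{th:envelope}. We also choose the monetary unit so that $\sigma=1$. This is harmless, since $\mu$, $\sigma$ and $\kappa$ all scale like costs.

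Our first task is to confine the levels to a bounded interval. Choose $\bar y>s$ with $c_h\E[(\bar y-Z)^+]>G(s)$. For $z\ge0$ define
\[
L_y(z)=L(y-z)\quad\text{if }0\le y<\bar y,\qquad L_{\bar y}(z)=c_h(\bar y-z)^+ .
\]
For an \emph{action} $y\in[0,\bar y]$ we always write $\delta=y-s$. We have $|L_y(z)-L_s(z)|\le C|\delta|(1+z)$. The excess mean cost $g(y)=\E[L_y(Z)]-G(s)$ satisfies $0\le g(y)\le C|\delta|$. Moreover, the formula for $G'$ gives
\begin{equation}\label{eq:g}
\begin{aligned}
&g(y)\ge\delta^2/C\quad\text{and}\quad g(y)=\tfrac12\gamma\delta^2+O(|\delta|^3)&&\text{in case (A)},\\
&g(y)\ge|\delta|/C&&\text{in case (B)}.
\end{aligned}
\end{equation}

In the \emph{reduced problem}, a state $e=(a,d)\in[0,\bar y]\times[0,\infty)$ records the last action and the last demand. We write $N=1+d$. Any action $y\in[0,\bar y]$ is allowed. It leads to the state $e'=(y,D)$ at the cost
\[
\widehat c(e,y)=cD+YL_y(D)+(1-Y)L_a(d+D).
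\]
The initial state is $e_0=(s,s-x)$, period $i$ is driven by $(D_i,Y_i)$, and $\widehat\C_n$ is the total cost of the first $n$ periods.

\begin{lemma}\label{lm:reduction}
Let $l=\lceil c/c_p\rceil$ and $n>l+1$. For any policy $\pi$, the actions $y_i=\min\{U_i^+,\bar y\}$ satisfy
\[
\C_n(\pi)\ge\widehat\C_{n-l-1}-cx .
\]
If $0\le U_i<\bar y$ for all $i$, then $\C_n(\pi)=\widehat\C_n+c(U_n-x-D_n)$.
\end{lemma}

\begin{proof}
The second claim is immediate from \eqref{eq:telescope}. For the first, note that $L(U_i-z)\ge L_{y_i}(z)+c_pU_i^-$ for $z\ge0$. Let $\Sigma=D_{n-l}+\cdots+D_{n-1}$. For $n-l\le j\le n$ we have $U_j\le U_n+\Sigma$, and so $U_j^-\ge(U_n^--\Sigma)^+$. The carrying costs of the last $l$ periods therefore total at least $lc_p(U_n^--\Sigma)^+\ge c(U_n^--\Sigma)$. By \eqref{eq:telescope},
\[
\C_n(\pi)\ge\widehat\C_{n-l-1}+c(\Sigma+U_n-x)+c(U_n^--\Sigma)\ge\widehat\C_{n-l-1}-cx.\qedhere
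\]
\end{proof}

Next we remove the dependence of the mean cost on the state. Put $\lambda(e)=(1-q)\E[L_a(d+D)]$ and
\[
J(e,y)=\widehat c(e,y)-\mu+\lambda(e')-\lambda(e).
\]
Then $\E[J(e,y)]=g(y)$ for every $e$. If $J_i$ is the value of $J$ in period $i$, then
\begin{equation}\label{eq:sumJ}
\Big|\widehat\C_n-n\mu-\sum_{i=1}^nJ_i\Big|\le C(1+D_n).
\end{equation}
The definitions also give the bounds
\begin{equation}\label{eq:Jbounds}
\begin{gathered}
|J(e,y)|\le C(N+D),\qquad|J(e,y)-J(e,s)|\le C|\delta|(1+D),\\
|J((a,d),s)-J((s,d),s)|\le C|a-s|(N+D).
\end{gathered}
\end{equation}

The second and third moments of $J$ do depend on the state. To keep track of them we set
\[
p_2(e)=\E[J(e,s)^2],\qquad p_3(e)=\E[J(e,s)^3+3J(e,s)\,p_2(s,D)].
\]
Lemma \ref{lm:variance} gives $\E[p_2(s,D)]=1$, and we write $\kappa_3=\E[p_3(s,D)]$. The effect of an action on the variance is measured by the function $B$ defined by
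\begin{equation}\label{eq:B}
\E[J(e,y)^2+p_2(e')]=p_2(e)+1+2B(e,y).
\end{equation}

\begin{lemma}\label{lm:B}
We have $|B(e,y)|\le CN|\delta|$. In case {\rm(A)},
\[
B(e,y)=\delta\,\widetilde\beta(e)+O(N|\delta|^{3/2}),
\]
where $|\widetilde\beta(e)|\le CN$, $|\widetilde\beta(a,d)-\widetilde\beta(s,d)|\le CN|a-s|$, and $\widetilde\beta(s,d)=\beta(d)$.
\end{lemma}

\begin{proof}
Start from $e$, use the action $s$ twice, and let $J_1,J_2$ be the two values of $J$. Replacing the first action by $y$ changes $J_1+J_2$ by
\[
\eta=Y_1(L_y-L_s)(D_1)+(1-Y_2)(L_y-L_s)(D_1+D_2).
\]
Under either first action, the second value of $J$ has conditional mean $g(s)=0$. Hence
\[
2B(e,y)=\E[(J_1+J_2+\eta)^2]-\E[(J_1+J_2)^2].
\]
The first claim follows from $\|\eta\|_2\le C|\delta|$ and $\|J_1+J_2\|_2\le CN$.

In case (A), for $y<\bar y$, the difference $\eta-\delta\chi$ is $O(|\delta|)$, and it vanishes unless $D_1$ or $D_1+D_2$ is within $|\delta|$ of $s$. Both variables have bounded densities, so $\|\eta-\delta\chi\|_2\le C|\delta|^{3/2}$. This bound is trivial for $y=\bar y$. We obtain the expansion with $\widetilde\beta(e)=\E[\chi(J_1+J_2)]$, and the two bounds on $\widetilde\beta$ come from \eqref{eq:Jbounds}.

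For $e=(s,d)$ and $D_0=d$, the sum $J_1+J_2$ differs by a constant from $\xi_1+\xi_2+\E[\xi_3\mid D_2]$. Since $\E[\chi]=G'(s)=0$, we get $\widetilde\beta(s,d)=\beta(d)$.
\end{proof}

Finally, we put $p_4=\widetilde\beta^{\,2}/(2\gamma)$ in case (A) and $p_4=0$ in case (B). Each of $p_2,p_3,p_4$ is $O(N^3)$. From \eqref{eq:Jbounds} and Lemma \ref{lm:B}, with $J=J(e,y)$, we have
\begin{equation}\label{eq:moments}
\begin{gathered}
\E[J^3+3Jp_2(e')]=p_3(e)+O(N^3|\delta|),\\
\E[p_3(e')]=\kappa_3+O(|\delta|),\qquad\E[p_4(e')]=\kappa+O(|\delta|).
\end{gathered}
\end{equation}

\section{Step Two: An Approximate Value Function}\label{se:two}

An informal calculation explains the logarithm. Suppose that $k$ periods remain and that the budget is $u$ standard deviations above the expected remaining cost. A small displacement $\delta$ changes the chance of meeting the budget by about
\[
-k^{-1/2}\phi(u)\big\{\tfrac12\gamma\delta^2+\beta\delta u/\sqrt k\big\}.
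\]
The best $\delta$ is worth $\beta^2u^2/(2\gamma k)$ units of cost, and these gains add up like a harmonic series.

For the proof we construct a supersolution and a subsolution of the Bellman equation for this probability. We borrow two general methods: perturbed test functions \citep{Kus1984}, and barriers in a logarithmically shifted frame, as used for reaction fronts by \citet{HNRR2013}.

Let $\omega(u)=1/(1+u^2)$. Call a smooth function $f$ \emph{admissible} if $f^{(j)}(u)=O((1+|u|)^{-2-j})$ for each $j\ge0$. Examples are $\omega$ and any polynomial multiple of $\phi$. The class is preserved by $f\mapsto f'$ and by $f\mapsto uf'$. Since $\omega(u+w)\le2(1+w^2)\omega(u)$, for admissible $f$ and for $f=\Phi$ we have
\begin{equation}\label{eq:taylor}
\Big|f(u+w)-\sum_{i<j}f^{(i)}(u)\frac{w^i}{i!}\Big|\le C|w|^j(1+w^2)\,\omega(u),\qquad1\le j\le4 .
\end{equation}
As $|u|\to\infty$, we have $u\omega'/(2\omega)\to-1$ and $\omega''/\omega\to0$. We can therefore fix $S>0$ so that
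\begin{equation}\label{eq:Theta}
\Theta:=S\phi-\tfrac{11}{20}\omega-\tfrac12u\omega'-\tfrac12\omega''\ge\tfrac14\omega\qquad\text{on }\R .
\end{equation}

The following definitions have two versions. Upper signs will give the upper bound, and lower signs the lower bound. For a remaining budget $r\in\R$ and for $k\ge2$, set
\begin{gather*}
\eps_k=k^{-11/20},\qquad\rho_k=\kappa\log k\mp20Sk^{-1/20},\qquad u=u_k(r)=\frac{r+\rho_k}{\sqrt k},\\
F_k=\Phi+Ak^{-1/2}\phi''\pm\eps_k\omega,\qquad\text{where }A=\kappa-\kappa_3/6,\\
V_k(r,e)=F_k(u)+\frac{p_2(e)}{2k}F_k''(u)+k^{-3/2}\Big\{p_4(e)u^2\phi(u)-\frac{p_3(e)}6\phi''(u)\Big\}.
\end{gather*}
From now on, functions without an argument are evaluated at $u$. All error terms are uniform in $k$, $r$, $e$ and $y$.

\begin{lemma}[One-Step Expansion]\label{lm:expansion}
With $J=J(e,y)$,
\begin{equation}\label{eq:expansion}
\E[V_{k-1}(r-J,e')]-V_k(r,e)=\Gamma-k^{-3/2}p_4(e)u^2\phi\mp k^{-31/20}\Theta+O(N^6k^{-2}\omega),
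\end{equation}
where
\begin{equation}\label{eq:Gamma}
\Gamma=-k^{-1/2}g(y)F_k'-k^{-1}B(e,y)u\phi+O(N^3|\delta|k^{-3/2}\omega^{3/2}).
\end{equation}
\end{lemma}

\begin{proof}
Treat $k$ as a real variable, with $r$ fixed. We have
\[
\partial_ku=-\frac u{2k}+\frac{\rho_k'}{\sqrt k}\qquad\text{and}\qquad\sqrt k\,\rho_k'=\kappa k^{-1/2}\pm S\eps_k .
\]
So each differentiation of a term of $V_k$ produces admissible functions of $u$ and gains at least one factor of $1/k$. In particular, $-\partial_k\{F_k(u_k(r))\}=k^{-1}P_k(u)$, where
\[
P_k=\tfrac12uF_k'+\tfrac12Ak^{-1/2}\phi''\pm\tfrac{11}{20}\eps_k\omega-(\kappa k^{-1/2}\pm S\eps_k)F_k' .
\]
The values $\omega(u_{k'}(r))$ for $k'\in[k-1,k]$ are comparable, so Taylor's formula in $k$ gives
\[
V_{k-1}(r,e)=V_k(r,e)+k^{-1}P_k(u)+O(N^3k^{-2}\omega).
\]
We apply this at $(r-J,e')$, where $u$ becomes $u-J/\sqrt k$. We then use \eqref{eq:taylor} with $j=4$ for $F_k$, with $j=2$ for $F_k''$ and $P_k$, and with $j=1$ for the other terms. By \eqref{eq:Jbounds} and the moment hypothesis,
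\begin{align*}
\E[V_{k-1}(r-J,e')]={}&F_k+k^{-1}P_k-k^{-1/2}g(y)\{F_k'+k^{-1}P_k'\}\\
&+\tfrac12k^{-1}\E[J^2+p_2(e')]F_k''-\tfrac16k^{-3/2}\E[J^3+3Jp_2(e')]F_k'''\\
&+k^{-3/2}\big\{\E[p_4(e')]u^2\phi-\tfrac16\E[p_3(e')]\phi''\big\}+O(N^6k^{-2}\omega).
\end{align*}
Now subtract $V_k(r,e)$ and use \eqref{eq:B} and \eqref{eq:moments}. Here $P_k'=O(\omega^{3/2})$, and both $F_k''+u\phi$ and $F_k'''-\phi''$ are $O(k^{-1/2}\omega^{3/2})$. The left side of \eqref{eq:expansion} therefore equals
\[
\Gamma+k^{-1}(P_k+\tfrac12F_k'')+k^{-3/2}\big\{(\kappa-p_4(e))u^2\phi-\tfrac16\kappa_3\phi''\big\}+O(N^6k^{-2}\omega),
\]
with $\Gamma$ as in \eqref{eq:Gamma}. The identities $\phi'+u\phi=0$ and $\phi''''+u\phi'''=-3\phi''$ give
\[
P_k+\tfrac12F_k''=-k^{-1/2}(A\phi''+\kappa\phi)\mp\eps_k\Theta+O(k^{-1}\omega).
\]
Since $\phi''=(u^2-1)\phi$, our choice of $A$ makes $-A\phi''-\kappa\phi+\kappa u^2\phi-\frac16\kappa_3\phi''$ vanish. This proves \eqref{eq:expansion}.
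\end{proof}

For actions close to $s$, the dependence on the action is a perfect square up to a small error.

\begin{lemma}\label{lm:square}
In case {\rm(A)}, let $\delta^*=-\widetilde\beta(e)u/(\gamma\sqrt k)$. For each fixed $C_1$ and all $|\delta|\le C_1N^3k^{-9/20}$,
\[
\Gamma-k^{-3/2}p_4(e)u^2\phi=-\tfrac12\gamma k^{-1/2}\phi\,(\delta-\delta^*)^2+O(N^9k^{-8/5}\omega).
\]
\end{lemma}

\begin{proof}
In \eqref{eq:Gamma}, replace $F_k'$ by $\phi$, replace $g(y)$ by $\frac12\gamma\delta^2$, and replace $B(e,y)$ by $\delta\widetilde\beta(e)$. By \eqref{eq:g} and Lemma \ref{lm:B}, the total error is at most
\[
C\omega\big\{k^{-1}\delta^2+k^{-1/2}|\delta|^3+Nk^{-1}|\delta|^{3/2}+N^3k^{-3/2}|\delta|\big\}\le CN^9k^{-8/5}\omega .
\]
Completing the square gives the formula.
\end{proof}

\section{Step Three: Upper and Lower Barriers}\label{se:three}

The term $k^{-31/20}\Theta$ in \eqref{eq:expansion} has a useful sign, and it dominates the errors when $N$ is bounded. To handle all states we add one more term. Let
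\[
\Lambda_k(d)=N^9+k^{1/5}\1(d\le2k^{-9/20})\ \text{ in case (A)},\qquad\Lambda_k(d)=N^9\ \text{ in case (B)}.
\]
For a constant $M\ge1$ that we choose below, define
\[
W_k^\pm(r,e)=V_k(r,e)\pm Mk^{-8/5}\Lambda_k(d)\,\omega(u),
\]
where $V_k$ and $u$ are taken with the same choice of sign.

\begin{lemma}\label{lm:shape}
For all large $k$, uniformly in $M\ge1$, we have $W_k^+\ge0$ and $W_k^-\le1$, and
\begin{align}
W_k^+(r,e)<1\quad&\text{implies}\quad(\eps_k+N^9k^{-8/5})\,\omega<6(1-\Phi),\label{eq:liveplus}\\
W_k^-(r,e)>0\quad&\text{implies}\quad(\eps_k+N^9k^{-8/5})\,\omega<6\Phi.\label{eq:liveminus}
\end{align}
Moreover, with the upper sign, $W_k^+(r,e)<1$ implies $F_k'\ge(\phi+\eps_k\omega^{3/2})/C$.
\end{lemma}

\begin{proof}
The weighted inequality of arithmetic and geometric means gives $\eps_k+N^9k^{-8/5}\ge N^3k^{-9/10}$. So, for large $k$,
\[
|V_k-F_k|\le CN^3k^{-1}\omega\le\tfrac12(\eps_k+N^9k^{-8/5})\omega .
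\]
By treating $|u|\le\log k$ and $|u|>\log k$ separately, we also find
\[
|Ak^{-1/2}\phi''|\le\tfrac12\min\{\Phi,1-\Phi\}+\tfrac14\eps_k\omega .
\]
Together these bounds give
\[
\pm(W_k^\pm-\Phi)\ge-\tfrac12\min\{\Phi,1-\Phi\}+\tfrac14(\eps_k+N^9k^{-8/5})\omega,
\]
which proves all but the last claim.

The same split at $\log k$ shows that $k^{-1/2}\phi'''=o(\phi+\eps_k\omega^{3/2})$ uniformly in $u$. It thus suffices to bound $\phi+\eps_k\omega'$ from below. For $u\le-1$ we have $\omega'\ge\omega^{3/2}$. For $-1\le u\le7$ the terms with $\eps_k$ are $o(\phi)$. For $u\ge7$, \eqref{eq:liveplus} gives $\eps_k\omega<6\phi/u$. Hence $\eps_k|\omega'|\le12\phi/u^2\le\phi/4$ and $\eps_k\omega^{3/2}\le\phi$ in that range.
\end{proof}

For the lower bound we need an action that respects the constraint $U_i\ge X_i$. In case (A), let $\widehat\delta$ be the point of $[-k^{-9/20},k^{-9/20}]$ nearest to $\delta^*$, where $\delta^*$ is computed with the lower sign. Set
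\begin{equation}\label{eq:policy}
y_k(r,e)=\max\{s+\widehat\delta,\;a-d\}.
\end{equation}
If $|a-s|\le k^{-9/20}$, then $|y_k(r,e)-s|\le k^{-9/20}$. Since $s>0$ in case (A), this action lies in $(0,\bar y)$ for large $k$.

\begin{proposition}[Barrier Inequalities]\label{pr:barrier}
There are $M$ and $K$ such that Lemma \ref{lm:shape} applies for $k\ge K$ and the following hold for $k>K$.
\begin{enumerate}
\item[(i)] For all $r$, $e$ and $y$,
\[
\E[\min\{1,W_{k-1}^+(r-J,e')\}]\le\min\{1,W_k^+(r,e)\}.
\]
\item[(ii)] In case {\rm(A)}, if $|a-s|\le k^{-9/20}$ and $y=y_k(r,e)$, then
\[
\E[W_{k-1}^-(r-J,e')]\ge W_k^-(r,e).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Claim (i) is trivial when $W_k^+(r,e)\ge1$, so for (i) we assume that $W_k^+(r,e)<1$. We first show that in both situations, for large $k$,
\begin{equation}\label{eq:drift}
\pm\big\{\E[V_{k-1}(r-J,e')]-V_k(r,e)\big\}\le C_0k^{-8/5}\Lambda_k(d)\,\omega-\tfrac14k^{-31/20}\omega,
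\end{equation}
where $C_0\ge1$ does not depend on $M$. By \eqref{eq:Theta} and \eqref{eq:expansion}, it is enough to show that $\pm(\Gamma-k^{-3/2}p_4u^2\phi)\le Ck^{-8/5}\Lambda_k\omega$.

\emph{Upper sign.} There is nothing to prove unless $\Gamma>0$. For large $k$ we have $|u|\phi\le(\phi+\eps_k\omega^{3/2})\log k$. So \eqref{eq:Gamma} and Lemmas \ref{lm:B} and \ref{lm:shape} give
\[
\Gamma\le k^{-1/2}(\phi+\eps_k\omega^{3/2})\big\{CN^3k^{-9/20}|\delta|-g(y)/C\big\}.
\]
In case (A), $\Gamma>0$ and \eqref{eq:g} force $|\delta|\le C_1N^3k^{-9/20}$, and Lemma \ref{lm:square} gives the required bound. In case (B) they force $N^3k^{-9/20}\ge1/C$, and then
\[
\Gamma\le Ck^{-1/2}(N^3k^{-9/20})^3\omega\le CN^9k^{-8/5}\omega .
\]

\emph{Lower sign.} Lemma \ref{lm:square} applies, because $|\delta|\le k^{-9/20}$. We have $(\widehat\delta-\delta^*)^2\le k^{9/10}(\delta^*)^4$, and $\delta=\widehat\delta$ unless $d\le2k^{-9/20}$. Therefore
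\[
(\delta-\delta^*)^2\le CN^4u^4k^{-11/10}+8k^{-9/10}\1(d\le2k^{-9/20}).
\]
Multiplying by $k^{-1/2}\phi$ gives at most $Ck^{-8/5}\Lambda_k\omega$. This proves \eqref{eq:drift}.

It remains to account for the last term of $W_k^\pm$. We have $\E[\Lambda_{k-1}(D)(1+D^2)]\le C$, since $\E[D^{11}]<\infty$ and since, in case (A), the density is bounded. Also $\omega(u_{k-1}(r-J))\le C(1+J^2/k)\,\omega(u)$. Hence, for a constant $C_2$,
\[
\E\big[(k-1)^{-8/5}\Lambda_{k-1}(D)\,\omega(u_{k-1}(r-J))\big]\le C_2k^{-8/5}(1+N^2/k)\,\omega .
\]
With \eqref{eq:drift}, this shows that $\pm\{\E[W_{k-1}^\pm(r-J,e')]-W_k^\pm(r,e)\}$ is at most
\[
k^{-8/5}\omega\,\big\{(C_0-M)\Lambda_k+MC_2N^2/k+MC_2-\tfrac14k^{1/20}\big\}.
\]
Take $M=2C_0$. The first two terms in braces have a non-positive sum for $k\ge2C_2$, and the last two have a negative sum for large $k$. This proves (i) and (ii).
\end{proof}

\begin{proof}[Completion of the proof of Theorem \ref{th:envelope}]
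Only \eqref{eq:envelope} remains. Fix $M$ and $K$ as in Proposition \ref{pr:barrier}. Let $C_3$ be large enough that $C_3(1+D_n)$ bounds the sum of the error in \eqref{eq:sumJ} and the quantity $c|y-x-D_n|$, for all $y\in[0,\bar y]$.

We first compare the barriers at $k=K$ with indicators. If $W_K^+(r,e)<1$, then \eqref{eq:liveplus} gives
\[
1\le N^9\le C(1+u^2)(1-\Phi(u)).
\]
Thus $u$ is bounded above and $N\le C(1+u^2)^{1/9}$. Since $r=\sqrt K\,u-\rho_K$, the quantity $r+C_3N$ is bounded above. A symmetric argument applies to \eqref{eq:liveminus}. As $W_K^+\ge0$ and $W_K^-\le1$, there is a constant $r_*$ such that for all $r$ and $e$
\begin{equation}\label{eq:terminal}
\begin{aligned}
\min\{1,W_K^+(r,e)\}&\ge\1(r\ge r_*-C_3N),\\
W_K^-(r,e)&\le\1(r>-r_*+C_3N).
\end{aligned}
\end{equation}
At the other end of the horizon, the definitions give
\begin{equation}\label{eq:initial}
W_{n+O(1)}^\pm\big(t-n\mu+O(1),e_0\big)=\Phi\Big(\frac{t-n\mu+\kappa\log n}{\sqrt n}\Big)+O(n^{-1/2}),
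\end{equation}
uniformly in $t$.

For the upper bound, take any policy $\pi$ and use the actions of Lemma \ref{lm:reduction}. Let $e_i$ be the state after period $i$, let $m=n-l-1$, and put
\[
r_i=t+cx-m\mu+r_*-(J_1+\cdots+J_i).
\]
If $\C_n(\pi)\le t$, then Lemma \ref{lm:reduction} and \eqref{eq:sumJ} give $r_m\ge r_*-C_3(1+D_m)$. By Proposition \ref{pr:barrier}(i), the process $\min\{1,W_{K+m-i}^+(r_i,e_i)\}$, $0\le i\le m$, is a supermartingale. So \eqref{eq:terminal} gives
\[
\P(\C_n(\pi)\le t)\le\E[\min\{1,W_K^+(r_m,e_m)\}]\le W_{K+m}^+(r_0,e_0),
\]
and \eqref{eq:initial} yields the upper bound in \eqref{eq:envelope}.

In case (B), the lower bound is already given by \eqref{eq:meanopt}. In case (A), put
\[
r_i=t-n\mu-r_*-(J_1+\cdots+J_i),
\]
and let $\pi$ take $U_i=y_{K+n-i+1}(r_{i-1},e_{i-1})$. This is a feasible policy, since $X_i=a-d$ when $e_{i-1}=(a,d)$. The condition $|a-s|\le k^{-9/20}$ holds at the start, and it is preserved because $k$ decreases. By Proposition \ref{pr:barrier}(ii), the process $W_{K+n-i}^-(r_i,e_i)$ is a submartingale. If $r_n>-r_*+C_3(1+D_n)$, then Lemma \ref{lm:reduction} and \eqref{eq:sumJ} give $\C_n(\pi)\le t$. Hence
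\[
\P(\C_n(\pi)\le t)\ge\E[W_K^-(r_n,e_n)]\ge W_{K+n}^-(r_0,e_0),
\]
and a second use of \eqref{eq:initial} completes the proof.
\end{proof}

\section{Further Connections and Open Problems}\label{se:further}

The economic meaning of Theorem \ref{th:envelope} depends on whether $\kappa$ is positive. When the support of the demand is an interval, the possibility of a delay is enough to guarantee this in case (A), whatever the cost rates.

\begin{proposition}\label{pr:positive}
Assume {\rm(A)} and $\E[D^2]<\infty$. If $q<1$ and the support of $D$ is an interval, then $\kappa>0$. If $q=1$, then $\beta$ is the constant
\[
c_h(c_h-c)\,\E[(s-D)^+]-c_p(c_p+c)\,\E[(D-s)^+],
\]
so $\kappa>0$ for all but at most one value of $c$.
\end{proposition}

\begin{proof}
For $q=1$ we have $\beta=\E[L'(s-D)\{c(D-s)+L(s-D)\}]$, since $\E[\chi]=0$. This is the stated expression. It is strictly decreasing in $c$, because $s$ does not depend on $c$.

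For $q<1$, only $\xi_1$ depends on $d$ in \eqref{eq:kappa}, and
\[
\beta(d)=\text{constant}+(1-q)^2\,\E[\ell'(s-D)L(s-d-D)].
\]
Thus $\beta'$ is absolutely continuous, and for almost every $d$,
\[
\beta''(d)=(1-q)^2(c_h+c_p)\,\ell'(d)\,\psi(s-d).
\]
Suppose that $\kappa=0$. Then $\beta$ vanishes on the interior $I$ of the support. Since $\ell'$ is strictly increasing on $I$, we get $\psi(s-d)=0$ for almost every $d\in I$. The open set $s-I$ therefore misses the support, and $s$ is not in the interval $I+I$. So $D_1+D_2$ lies almost surely on one side of $s$.

Because $\P(D_1+D_2\le s)\le H(s)=\theta<1$, we must have $D_1+D_2>s$ almost surely. But then $\ell'(s-D)=-c_p$, and $L(s-d-D)=c_p(d+D-s)$ for $d\in I$. This gives $\beta$ the non-zero slope $-(1-q)^2c_p^2$ on $I$, which is a contradiction.
\end{proof}

\begin{remark}
The variance lower bound in \citet{AS2018} uses the estimate $\P(D\le s_\infty)\le\theta$ for an upper bound $s_\infty$ on the stocking levels. Lemma \ref{lm:levels} shows that this estimate can fail for the recursion \eqref{eq:bellman} when $q<1$. For example, uniform demand on $[0,1]$ with $q=1/2$ and $\theta=15/16$ gives $s=3/2$. We have not used the estimate, and Theorem \ref{th:clt} confirms their theorem in these cases too.
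\end{remark}

Two problems remain open. First, the eleven moments in Theorem \ref{th:envelope} come from the weight $N^9$ in the barriers, and we have not tried to economize. It would be good to know whether three moments suffice, as they do for \eqref{eq:meanopt}.

Second, cases (A) and (B) do not cover a density $h$ that vanishes at $s$. Small displacements of the level are then cheaper, and the informal calculation of Section \ref{se:two} suggests that a power of $n$ replaces the logarithm. Theorem \ref{th:clt} still describes the mean-optimal cost in that situation, but we have not determined the corresponding form of \eqref{eq:envelope}.

\end{document}
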